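# Sharp Thresholds and Quadratically Many Long-Only Intervals for the Ridge-Regularized Maximum Diversification Return Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridge penalty pulls the maximum diversification return portfolio of $n\ge3$ assets toward equal weights, so it removes all short positions once its parameter $\rho$ is large. Qi proved that $(1+(n-1)\sqrt n)M$ is large enough, where $M$ is the largest row sum of the associated Euclidean distance matrix, assumed irreducible. We show that the best possible factor is $(n-1)/(2n-1)$, and that the best possible multiple of the largest eigenvalue of this matrix is $1/(1+\sqrt{n/(n-1)})$. Below these bounds, the long-only property need not be monotone in $\rho$. Our main result is that the parameters giving a long-only portfolio can form $n^2/2-O(n\log n)$ separate intervals, and never more than $n^2/2-n+1$. The lower bound is achieved by positive definite correlation matrices, so it also holds for the minimum variance portfolio under linear shrinkage toward the identity. Such matrices must be ill-conditioned: a condition number of at most $\kappa$ allows only $O(n\sqrt\kappa\log(n\kappa))$ intervals.

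**Key words.** diversification return, ridge regularization, long-only portfolio, Euclidean distance matrix, regularization path, lower bound

**MSC codes.** 90C20, 90C31, 91G10

## 1. Introduction

The diversification return of Booth and Fama [2] can be used as an objective for portfolio construction, but its maximizer often takes short positions [8]. Qi [10] proposed removing them with a ridge penalty, which preserves a closed-form solution. He identified three ranges of the penalty parameter in which this succeeds and remarked that other values may work too. This paper determines how far his threshold can be lowered and how complicated the full set of successful values can be. We first formulate the two questions and then describe the answers.

### 1.1. The long-only set

Let $V\succeq0$ be the covariance matrix of $n\ge3$ assets, and put
$$\eta:=\operatorname{diag}(V),\qquad D=D_V:=\tfrac12(\eta\mathbf 1_n^\top+\mathbf 1_n\eta^\top)-V .$$
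We assume $D\neq0$ throughout. A portfolio is a vector $\mathbf w$ with $\mathbf 1_n^\top\mathbf w=1$. Its diversification return is
$$\mathrm{DR}(\mathbf w)=\tfrac12(\eta^\top\mathbf w-\mathbf w^\top V\mathbf w)=\tfrac12\mathbf w^\top D\mathbf w .$$
For $\rho>0$, the ridge-regularized maximum diversification return portfolio (MDRP) is
$$\mathbf w(\rho):=\arg\max\ \mathrm{DR}(\mathbf w)-\frac\rho2\|\mathbf w\|^2\quad\text{s.t.}\quad\mathbf 1_n^\top\mathbf w=1. \tag{1.1}$$
We study its *long-only set* and its *long-only threshold*,
$$L(V):=\{\rho>0:\mathbf w(\rho)\ge0\},\qquad \rho^*:=\sup\{\rho>0:\min_i w_i(\rho)\le0\},$$
with $\sup\emptyset:=0$. All weights are positive for $\rho>\rho^*$.

Let $\lambda_1$ be the largest eigenvalue of $D$ and $M$ its largest row sum. For irreducible $D$, [10, Thm. 3.7] shows that $\mathbf w(\rho)>0$ when $\rho=\lambda_1$, when $\rho$ lies in a short interval below $\lambda_1$, and when
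$$\rho\ge\big(1+(n-1)\sqrt n\big)M. \tag{1.2}$$
A standard argument already fills the gap above $\lambda_1$. There $\mathbf w(\rho)$ is proportional to $(\rho I-D)^{-1}\mathbf 1_n$, which is positive by the Neumann series. Our first question is therefore how far *below* $\lambda_1$ a guarantee can reach.

Our second question concerns the shape of $L(V)$. On the Markowitz frontier, the positively weighted portfolios form at most one segment, as shown by Best and Grauer [1]. If $L(V)$ were likewise an interval, bisection would find the least penalty that removes all short positions. We ask for
$$N(n):=\max_V\ \#\{\text{connected components of }L(V)\},$$
where $V$ ranges over the $n\times n$ covariance matrices.

### 1.2. Main results and earlier work

(i) *The optimal threshold.* Theorem 3.1 shows, without irreducibility, that
$$\rho^*\le\frac{n-1}{2n-1}M\qquad\text{and}\qquad\rho^*\le\frac{\lambda_1}{1+\sqrt{n/(n-1)}} .$$
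For every $n\ge 3$, both bounds are attained by uncorrelated stocks of equal variance together with their index fund. For $n=30$, the factor in (1.2) drops from about $160$ to about $0.49$. If $M$ is replaced by the average row sum, the optimal factor is asymptotic to $n^{1/3}/2$ (Proposition 3.2).

(ii) *The number of long-only intervals.* Theorem 4.1, our main result, states that
$$\frac{n^2}2-5n\log_2n\ \le\ N(n)\ \le\ 1+n\Big\lfloor\frac{n-2}2\Big\rfloor .$$
Thus $N(n)\sim n^2/2$. As the penalty increases, the portfolio can lose and regain the long-only property quadratically many times. This behavior first occurs with four assets (Example 5.1).

(iii) *Shrinkage and conditioning.* The same asymptotic count holds for the ridge-regularized minimum variance portfolio [4], which results from shrinking the covariance matrix toward a multiple of the identity [7] (Corollary 4.6). For positive definite $V$, a quadratic number of components of $L(V)$ requires a condition number of order at least $n^2/\log^2n$ (Proposition 4.7).

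The upper bound in (ii) comes from counting zeros of rational functions. The lower bound is harder, because the residues of $\mathbf w(\rho)$ at different poles must be orthogonal vectors, so the weights cannot be designed separately. We join two markets so that the weights of each oscillate with the poles of the other. The coupling violates orthogonality only to second order, and can be repaired without destroying the oscillations.

The closest earlier result is [10, Thm. 3.7]. Ding and Qi [5] subsequently derived the efficient diversification return frontier and related norm constraints to portfolio centrality. We are not aware of an earlier sharp threshold for (1.1), or of earlier bounds on $N(n)$. The persistence of sign just below a principal eigenvalue is known for elliptic operators as the anti-maximum principle [3]. The eigenvalue bound in (i) can be read as a version of it for distance matrices and the right-hand side $\mathbf 1_n$.

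Worst-case regularization paths have been constructed for support vector machines [6] and the lasso [9]. Those results count the linear pieces of a path, whereas (1.1) has a single rational piece. The general strategy of a recursion with widely separated scales is familiar from that literature, particularly [9].

### 1.3. Organization

Section 2 collects optimality conditions. Section 3 proves the sharp thresholds, and section 4 counts the long-only intervals. Section 5 gives an exact example with four assets, and section 6 concludes.

**Notation.** Vector inequalities are componentwise, and $\mathbf e_i$ is the $i$th unit vector. We write $H_m:=\{\mathbf h\in\mathbb R^m:\mathbf 1_m^\top\mathbf h=0\}$. The equal-weight portfolio is $\bar{\mathbf w}:=\mathbf 1_n/n$, and $J:=I-\mathbf 1_n\mathbf 1_n^\top/n$. For $\mu>0$, let $\varphi_\mu(\rho):=\mu/(\rho+\mu)$.

## 2. Background on the regularized portfolio

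As observed in [10, Lem. 2.3], $D$ is a Euclidean distance matrix. Indeed, if $V=2X^\top X$ with $X=[\mathbf x_1,\dots,\mathbf x_n]$, then
$$D_{ij}=\|\mathbf x_i-\mathbf x_j\|^2 .$$
Every configuration of $n$ points arises in this way. Below, $X$ may be any configuration with these squared distances.

Fix a point $\mathbf c$ and put $a_i:=\|\mathbf x_i-\mathbf c\|^2$. Expanding $D_{ij}$ about $\mathbf c$ gives, for any portfolios $\mathbf u$ and $\mathbf v$,
$$\mathbf u^\top D\mathbf v=\mathbf u^\top\mathbf a+\mathbf v^\top\mathbf a-2\langle X\mathbf u-\mathbf c,\;X\mathbf v-\mathbf c\rangle. \tag{2.1}$$

**Lemma 2.1.** *Let $\rho>0$, let $\mathbf w$ be a portfolio, and let $\mathbf c=X\mathbf w$. Each of the following is equivalent to $\mathbf w=\mathbf w(\rho)$.*

(i) *$(D-\rho I)\mathbf w$ is a multiple of $\mathbf 1_n$.*

(ii) *$\eta/2-(V+\rho I)\mathbf w$ is a multiple of $\mathbf 1_n$.*

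(iii) *$\|\mathbf x_i-\mathbf c\|^2-\rho w_i$ does not depend on $i$.*

*Moreover, let $A\succeq0$ be the restriction of $-JDJ=JVJ$ to $H_n$, and let $\mathbf b:=JD\bar{\mathbf w}$. Then*
$$\mathbf w(\rho)=\bar{\mathbf w}+(A+\rho I)^{-1}\mathbf b. \tag{2.2}$$

*Proof.* The objective in (1.1) is strongly concave on the budget hyperplane. Statements (i) and (ii) are the Lagrange conditions for the two expressions of DR. By (2.1),
$$(D\mathbf w)_i=a_i+\mathbf w^\top\mathbf a, \tag{2.3}$$
so (i) and (iii) are equivalent. Finally, writing $\mathbf w=\bar{\mathbf w}+\mathbf h$ and applying $J$ to (i) gives $(A+\rho I)\mathbf h=\mathbf b$. ∎

By (2.2), $\mathbf w(\rho)$ is continuous and tends to $\bar{\mathbf w}$ as $\rho\to\infty$. Hence $\rho^*$ is finite. If $\rho^*>0$, then $\min_iw_i(\rho^*)=0$.

## 3. Sharp long-only thresholds

### 3.1. Largest row sum and largest eigenvalue

Besides the two bounds announced above, we obtain a sharp floor on the weights. We also obtain a bound in terms of $\mathrm{DR}_L$, the largest diversification return of a long-only portfolio.

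**Theorem 3.1.** *Let $\bar\rho:=\frac{n-1}{2n-1}M$. The following hold.*

(i) *We have $\rho^*\le\bar\rho$, and $\min_iw_i(\rho)\ge\frac1n(1-\bar\rho/\rho)$ for all $\rho\ge\bar\rho$.*

(ii) *We have $\rho^*\le(n-1)\mathrm{DR}_L$ and $\rho^*\le\lambda_1/(1+\sqrt{n/(n-1)})$.*

(iii) *For each $n\ge3$, one covariance matrix gives equality in all these bounds. None of the three bounds on $\rho^*$ can be improved by a constant factor, even for $V\succ0$.*

*Proof.* (i) Let $\rho>0$ satisfy $\rho\ge\rho^*$, so that $\mathbf w:=\mathbf w(\rho)\ge0$. Take $\mathbf c=X\mathbf w$, and label the assets so that $w_n$ is the smallest weight. Put $t:=1-nw_n\in[0,1]$. We claim that $\rho t\le\bar\rho$.

Assume $t>0$, and define $\mathbf v:=(\mathbf w-w_n\mathbf 1_n)/t$. This is a long-only portfolio with $v_n=0$, so $\|\mathbf v\|^2\ge1/(n-1)$. Lemma 2.1(iii) gives
$$a_i=a_n+\rho tv_i\ge\rho tv_i. \tag{3.1}$$
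Since $\mathbf w=t\mathbf v+(1-t)\bar{\mathbf w}$, we have
$$\langle X\mathbf v-\mathbf c,\,X\bar{\mathbf w}-\mathbf c\rangle=-t(1-t)\|X\mathbf v-X\bar{\mathbf w}\|^2\le0 .$$
Therefore (2.1) and (3.1) yield
$$\frac Mn\ \ge\ \mathbf v^\top D\bar{\mathbf w}\ \ge\ \mathbf v^\top\mathbf a+\bar{\mathbf w}^\top\mathbf a\ \ge\ \rho t\Big(\frac1{n-1}+\frac1n\Big),$$
which is the claim. If $\rho^*>0$, then $t=1$ at $\rho=\rho^*$, so $\rho^*\le\bar\rho$. The claim then applies to every $\rho\ge\bar\rho$ and gives the floor.

(ii) Assume $\rho=\rho^*>0$ and keep the notation above. Now $w_n=0$ and $\mathbf v=\mathbf w$. By (2.3) and (3.1),
$$\mathrm{DR}_L\ge\mathrm{DR}(\mathbf w)=\mathbf w^\top\mathbf a\ge\rho\|\mathbf w\|^2\ge\frac\rho{n-1}.$$
The vectors $\mathbf u:=\mathbf w/\|\mathbf w\|$ and $\mathbf e_n$ are orthonormal. They satisfy
$$\mathbf u^\top D\mathbf u\ge2\rho,\qquad \mathbf e_n^\top D\mathbf u=\frac{a_n+\mathbf w^\top\mathbf a}{\|\mathbf w\|}\ge\frac\rho{\sqrt{n-1}},\qquad\mathbf e_n^\top D\mathbf e_n=0 .$$
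The compression of $D$ to their span therefore has an eigenvalue of at least $\rho+\sqrt{\rho^2+\rho^2/(n-1)}$. This eigenvalue is at most $\lambda_1$.

(iii) Let $m=n-1$. Take $m$ uncorrelated stocks of variance $2m/(m-1)$, and let asset $n$ be their equally weighted index fund. After a translation, $\mathbf x_n=0$ and $\mathbf x_1,\dots,\mathbf x_m$ are unit vectors with sum zero. Lemma 2.1(iii), with $\mathbf c=0$, verifies that
$$w_1(\rho)=\dots=w_m(\rho)=\frac1n\Big(1+\frac1\rho\Big),\qquad w_n(\rho)=\frac1n\Big(1-\frac m\rho\Big).$$
Hence $\rho^*=m$. The row sums of $D$ are $2m+1$ and $m$, so $\bar\rho=m$ and (i) holds with equality.

We have $\mathrm{DR}(\mathbf w)=1-w_n-\|X\mathbf w\|^2$, so $\mathrm{DR}_L=1$. A positive vector $(1,\dots,1,s)$ is an eigenvector of $D$ with eigenvalue $\lambda$ when $2m+s=\lambda$ and $m=\lambda s$. Thus $\lambda_1=m+\sqrt{m^2+m}$, and (ii) holds with equality.

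Finally, by Lemma 2.1(ii), replacing $V$ with $V+\varepsilon I$ replaces $\mathbf w(\rho)$ with $\mathbf w(\rho+\varepsilon)$. The threshold becomes $m-\varepsilon$, while $M$, $\lambda_1$, and $\mathrm{DR}_L$ vary continuously. Letting $\varepsilon\downarrow0$ proves the last assertion. ∎

### 3.2. Average row sum

The average row sum $\bar M:=\mathbf 1_n^\top D\mathbf 1_n/n$ satisfies $\bar M\le\lambda_1\le M$. Unlike the other two quantities, it gives no guarantee with a factor independent of $n$.

**Proposition 3.2.** *For every $n\ge3$,*
$$\frac{(n-2)^{1/3}-1}2\ \le\ \sup_V\frac{\rho^*}{\bar M}\ \le\ \frac{n^{1/3}+1}2 .$$

*Proof.* Translate the points so that $\sum_i\mathbf x_i=0$. Then $T:=\sum_i\|\mathbf x_i\|^2=\bar M/2$. Suppose $\rho=\rho^*>0$. By (3.1), $\rho w_i=a_i-a_n$, and summing gives $\rho\le T+n\|\mathbf c\|^2$. Multiplying by $\langle\mathbf x_i,\mathbf c\rangle$ before summing gives
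$$\rho\|\mathbf c\|^2=\sum_i\|\mathbf x_i\|^2\langle\mathbf x_i,\mathbf c\rangle-2\sum_i\langle\mathbf x_i,\mathbf c\rangle^2\le T^{3/2}\|\mathbf c\| .$$
Thus $r:=\rho/T$ satisfies $r\le1+n/r^2$, which implies $r\le n^{1/3}+1$.

For the lower bound, put $s:=(n-2)^{1/3}$. On the real line, place one point at $0$, one at $s$, and $n-2$ at $-1$. For $\rho=s^3+s^2$, the weights $w_i=x_i^2/\rho$ sum to one and satisfy $\sum_iw_ix_i=0$. They are optimal by Lemma 2.1(iii), and one of them vanishes. Hence $\rho^*\ge s^3+s^2$. The centroid minimizes the sum of squared distances, so
$$\bar M/2\le\sum_i(x_i+1)^2=s^2+2s+2 .$$
The result follows from $(s-1)(s^2+2s+2)\le s^3+s^2$. ∎

## 4. The number of long-only intervals

We first state the main result. Its upper bound is proved in subsection 4.1, and its lower bound in subsections 4.2 and 4.3.

**Theorem 4.1.** *For every $n\ge3$,*
$$\frac{n^2}2-5n\log_2n\ \le\ N(n)\ \le\ 1+n\Big\lfloor\frac{n-2}2\Big\rfloor .$$
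*The lower bound remains true when $V$ is required to be positive definite.*

### 4.1. The upper bound

**Lemma 4.2.** *Let $f_1,\dots,f_n$ be real analytic on $(0,\infty)$, each with at most $Z$ zeros counted with multiplicity. Then $\{\rho>0:\min_if_i(\rho)\ge0\}$ has at most $1+n\lfloor Z/2\rfloor$ components.*

*Proof.* Choose $t_0<\dots<t_g$ in distinct components. For each $j\ge1$, some $f_i$ is negative somewhere in $(t_{j-1},t_j)$. It then has a maximal interval of negativity contained in $(t_{j-1},t_j)$, and both endpoints of that interval are zeros. If two such intervals of the same function share an endpoint, that endpoint is a multiple zero. Each $f_i$ thus serves at most $\lfloor Z/2\rfloor$ values of $j$. ∎

By (2.2), $P_i(\rho):=n\det(A+\rho I)\,w_i(\rho)$ is a monic polynomial of degree $n-1$. Since $\operatorname{tr}D=0$, we have $\operatorname{tr}A=\bar M$. The coefficient of $\rho^{n-2}$ in $P_i$ is therefore
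$$\operatorname{tr}A+nb_i=(D\mathbf 1_n)_i\ge0 .$$
The complex roots of $P_i$ have a nonpositive sum, so at most $n-2$ of them are positive. Lemma 4.2 with $Z=n-2$ gives the upper bound in Theorem 4.1.

### 4.2. Ridge paths and their realization

In (2.2), the matrix $D$ determines both $A$ and $\mathbf b$. We show that one additional asset frees us from this dependence, leaving only an orthogonality requirement.

**Definition 4.3.** A *ridge path* in $\mathbb R^m$ is a map
$$\mathbf y(\rho)=\mathbf 1_m+\sum_{j=1}^d\varphi_{\mu_j}(\rho)\,\mathbf v_j ,$$
where the *scales* $\mu_j>0$ are distinct and the *steps* $\mathbf v_j\in H_m$ are nonzero and mutually orthogonal. We allow $d=0$.

A map $F:(0,\infty)\to\mathbb R^m$ *makes $g$ excursions* if there are *test points* $0<t_0<\dots<t_{2g}$ such that $\min_iF_i(t_j)$ is positive for even $j$ and negative for odd $j$. For $m\ge2$, let $K(m)$ be the largest number of excursions made by a ridge path in $\mathbb R^m$ with at most $m-2$ steps.

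The number $K(m)$ is finite by Lemma 4.2. We will use two elementary properties repeatedly. Excursions survive sufficiently small changes of the values at the test points. Also, the numbers of excursions made in disjoint intervals add up.

**Lemma 4.4.** *For every ridge path $\mathbf y$ in $\mathbb R^m$, there are positive definite covariance matrices $V_s$ of $n=m+1$ assets whose portfolios (1.1) satisfy*
$$\lim_{s\to\infty}\mathbf w(\rho)=\Big(\frac{\mathbf y(\rho)}{2m},\ \frac12\Big)\qquad\text{for each }\rho>0 .$$
*Consequently, for $m\ge 2$, some $V\succ0$ of order $m+1$ has at least $K(m)+1$ components in $L(V)$.*

*Proof.* Let $\Sigma\succ0$ satisfy $\Sigma\mathbf v_j=\mu_j\mathbf v_j$ and act as the identity on the orthogonal complement of the steps. Then
$$(\Sigma+\rho I)\mathbf y(\rho)=(1+\rho)\mathbf 1_m+\sum_j\mu_j\mathbf v_j. \tag{4.1}$$
Define
$$\boldsymbol\xi:=\operatorname{diag}(\Sigma)-\frac1m\sum_j\mu_j\mathbf v_j,\qquad V_s:=\begin{bmatrix}\Sigma&\boldsymbol\xi\\ \boldsymbol\xi^\top&s\end{bmatrix}.$$
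This matrix is positive definite for large $s$. Write $\mathbf w(\rho)=(\mathbf p,w_n)$. Lemma 2.1(ii), with multiplier $\lambda$, becomes
$$(\Sigma+\rho I)\mathbf p+w_n\boldsymbol\xi+\lambda\mathbf 1_m=\tfrac12\operatorname{diag}(\Sigma),$$
$$w_n+\frac{\boldsymbol\xi^\top\mathbf p+\rho w_n+\lambda}s=\frac12,\qquad\mathbf 1_m^\top\mathbf p+w_n=1 .$$
At $1/s=0$, this linear system in $(\mathbf p,w_n,\lambda)$ is nonsingular: the second equation fixes $w_n$, and $\Sigma+\rho I\succ0$ then determines $\mathbf p$ and $\lambda$. By (4.1), its solution is
$$w_n=\frac12,\qquad \mathbf p=\frac{\mathbf y(\rho)}{2m},\qquad \lambda=-\frac{1+\rho}{2m}.$$
The limit follows by continuity of the matrix inverse.

Now take a path with $K(m)$ excursions. For large $s$, its even test points lie in $L(V_s)$ and its odd test points do not. ∎

### 4.3. Joining two markets

The next lemma shows that two oscillating directions suffice for each of $\ell$ coordinates to turn negative $\lfloor d/2\rfloor$ times, at separate places.

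**Lemma 4.5.** *Let $\mu_1,\dots,\mu_d>0$ be distinct, and let $\boldsymbol\theta\in\mathbb R^\ell$, $\ell\ge2$, have distinct entries. Let $U\subset(0,\infty)$ be a nonempty open interval, and let $S\subset(0,\infty)\setminus U$ be finite. There is a map*
$$\mathbf f=\mathbf h_0+\sum_{j=1}^d\varphi_{\mu_j}\mathbf h_j,\qquad\mathbf h_0\in\mathbb R^\ell,\quad\mathbf h_1,\dots,\mathbf h_d\in\operatorname{span}\{\mathbf 1_\ell,\boldsymbol\theta\},$$
*that is positive on $S$ and makes $\ell\lfloor d/2\rfloor$ excursions with test points in $U$.*

*Proof.* Put $r=\lfloor d/2\rfloor$. If $r=0$, take $\mathbf f=\mathbf 1_\ell$. Otherwise choose distinct $\tau_1,\dots,\tau_r\in U$, and define
$$Q(\rho):=\prod_{j=1}^d(\rho+\mu_j),\qquad p(\rho):=\prod_{j=1}^r(\rho-\tau_j).$$
Let $q$ be the polynomial of degree less than $r$ with $q(\tau_j)=\sqrt{Q(\tau_j)}$ for all $j$. Let $\delta$ be one third of the smallest distance between two entries of $\boldsymbol\theta$. For $\Lambda>0$, set
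$$f_i(\rho):=\Lambda^2\frac{p(\rho)^2}{Q(\rho)}-2\Lambda\theta_i\frac{p(\rho)q(\rho)}{Q(\rho)}+\theta_i^2-\delta^2 .$$
Both numerators have degree at most $d$, so partial fractions show that $\mathbf f$ has the required form.

Let $\Lambda\to\infty$. On $S$, the polynomial $p$ does not vanish, so every $f_i$ tends to $+\infty$. For fixed $s\in\mathbb R$,
$$f_i\Big(\tau_j+\frac{s\sqrt{Q(\tau_j)}}{\Lambda\,p'(\tau_j)}\Big)\longrightarrow(s-\theta_i)^2-\delta^2 .$$
The minimum of these limits over $i$ is negative at each $s=\theta_k$ and positive at each $s=\theta_k\pm\frac32\delta$. For large $\Lambda$, the map $\mathbf f$ therefore makes $\ell$ excursions in each of $r$ disjoint neighborhoods of the points $\tau_j$. ∎

*Proof of the lower bound in Theorem 4.1.* We first prove that, for all $k,\ell\ge2$,
$$K(k+\ell+3)\ \ge\ K(k)+K(\ell)+k\ell-\tfrac32(k+\ell). \tag{4.2}$$
Put $m:=k+\ell+3$.

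**Step 1: Preparing the two paths.** Take ridge paths
$$\mathbf y=\mathbf 1_k+\sum_j\varphi_{\mu_j}\mathbf v_j,\qquad\tilde{\mathbf y}=\mathbf 1_\ell+\sum_j\varphi_{\tilde\mu_j}\tilde{\mathbf v}_j$$
that attain $K(k)$ and $K(\ell)$. By adding very short steps with new scales, we may assume that they have exactly $k-2$ and $\ell-2$ steps.

Since $\dim H_k=k-1$, some unit vector $\boldsymbol\theta\in H_k$ is orthogonal to all $\mathbf v_j$. We may assume that its entries are distinct. This is automatic for $k=2$. For $k\ge3$, vectors with distinct entries are dense in the unit sphere of $H_k$, so it suffices to apply a small rotation of $H_k$ to $\boldsymbol\theta$ and to all the steps. Choose $\tilde{\boldsymbol\theta}\in H_\ell$ in the same way.

**Step 2: Coupling.** Choose $R$ beyond all test points of the two paths, and so large that both paths are positive on $U:=(R,\infty)$. Apply Lemma 4.5 with the scales $\mu_j$, the vector $\tilde{\boldsymbol\theta}$, and the test points of $\mathbf y$ as $S$. This gives a map $\mathbf f=\mathbf h_0+\sum_j\varphi_{\mu_j}\mathbf h_j$ into $\mathbb R^\ell$. Exchanging the two paths gives a map $\tilde{\mathbf f}=\tilde{\mathbf h}_0+\sum_j\varphi_{\tilde\mu_j}\tilde{\mathbf h}_j$ into $\mathbb R^k$. By the choice of $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}$,
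$$\mathbf h_i\perp\tilde{\mathbf v}_j\quad\text{and}\quad\tilde{\mathbf h}_i\perp\mathbf v_j\qquad(i,j\ge1). \tag{4.3}$$

For $0<\varepsilon\le1$, define two maps into $\mathbb R^{k+\ell}$:
$$F:=(\mathbf y,\ \varepsilon\mathbf f),\qquad\tilde F:=(\varepsilon\tilde{\mathbf f},\ \tilde{\mathbf y}).$$
The map $F$ makes $K(k)$ excursions below $R$ and $\ell\lfloor(k-2)/2\rfloor$ above $R$. The symmetric statement holds for $\tilde F$. None of the test points depends on $\varepsilon$. The two counts add up to at least
$$K(k)+K(\ell)+\frac{\ell(k-3)}2+\frac{k(\ell-3)}2,$$
which is the right-hand side of (4.2). It remains to find one ridge path that reproduces the signs of both maps.

**Step 3: Three auxiliary coordinates.** In $\mathbb R^3$, let
$$\mathbf u:=\frac m6(1,2,3),\qquad\tilde{\mathbf u}:=\frac m{12}(1,-2,1),\qquad\boldsymbol\gamma:=\frac13(4,1,-2).$$
Then $\mathbf u>0$ and $\mathbf u+\tilde{\mathbf u}>0$. Define two vectors of $H_m$ and a linear map $E:\mathbb R^{k+\ell}\to H_m$ by
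$$\mathbf z:=(\mathbf 0,\mathbf u)-\mathbf 1_m,\qquad\tilde{\mathbf z}:=(\mathbf 0,\tilde{\mathbf u}),\qquad E\mathbf x:=\big(\mathbf x,\ -(\mathbf 1^\top\mathbf x)\boldsymbol\gamma\big).$$
The vectors $\mathbf u,\tilde{\mathbf u},\boldsymbol\gamma$ are mutually orthogonal, with entry sums $m,0,1$. Hence $\mathbf z\perp\tilde{\mathbf z}$, and both are orthogonal to the range of $E$. Also,
$$\langle E\mathbf x,E\mathbf x'\rangle=\langle\mathbf x,\mathbf x'\rangle+\|\boldsymbol\gamma\|^2(\mathbf 1^\top\mathbf x)(\mathbf 1^\top\mathbf x'). \tag{4.4}$$

**Step 4: Restoring orthogonality.** Write $F(0)$, $F(\infty)$, and $\tilde F(\infty)$ for the limiting values, which are bounded in $\varepsilon$. Consider the following vectors of $H_m$:
$$\mathbf g:=\mathbf z+\varepsilon^2EF(\infty),\qquad\tilde{\mathbf g}:=\tilde{\mathbf z}+\varepsilon^2E\big(\tilde F(\infty)-F(0)\big),$$
$$\mathbf s_j:=E(\mathbf v_j,\varepsilon\mathbf h_j),\qquad\tilde{\mathbf s}_j:=E(\varepsilon\tilde{\mathbf h}_j,\tilde{\mathbf v}_j).$$
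As $\varepsilon\to0$, they converge to nonzero, mutually orthogonal vectors.

The inner product of any two distinct vectors in this list is $O(\varepsilon^2)$. For pairs involving $\mathbf g$ or $\tilde{\mathbf g}$, this follows from Step 3, which even gives $\langle\mathbf g,\tilde{\mathbf g}\rangle=O(\varepsilon^4)$. For the other pairs, use (4.4). Its first term is $O(\varepsilon^2)$ by the orthogonality of the steps and (4.3). Its second term is $O(\varepsilon^2)$ because each entry sum is $O(\varepsilon)$.

Apply the Gram–Schmidt process without normalization, starting with $\mathbf g$ and $\tilde{\mathbf g}$, and mark the results with a star. By induction along the list, every projection coefficient is $O(\varepsilon^2)$. Thus the starred vectors are nonzero for small $\varepsilon$, and
$$\mathbf g^*=\mathbf g,\quad\tilde{\mathbf g}^*=\tilde{\mathbf g}+O(\varepsilon^4),\quad\mathbf s_j^*=\mathbf s_j+O(\varepsilon^2),\quad\tilde{\mathbf s}_j^*=\tilde{\mathbf s}_j+O(\varepsilon^2). \tag{4.5}$$

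**Step 5: Separating the scales.** For large $T$, the map
$$\mathbf Y:=\mathbf 1_m+\varphi_{T^3}\,\mathbf g^*+\varepsilon^2\sum_j\varphi_{T^2\mu_j}\mathbf s_j^*+\varphi_T\,\tilde{\mathbf g}^*+\varepsilon^2\sum_j\varphi_{\tilde\mu_j}\tilde{\mathbf s}_j^*$$
is a ridge path in $\mathbb R^m$ with $k+\ell-2\le m-2$ steps. For fixed $t>0$, (4.5) gives
$$\lim_{T\to\infty}\mathbf Y(T^2t)=(\mathbf 0,\mathbf u)+\varepsilon^2EF(t)+O(\varepsilon^4),$$
$$\lim_{T\to\infty}\mathbf Y(t)=(\mathbf 0,\mathbf u+\tilde{\mathbf u})+\varepsilon^2E\tilde F(t)+O(\varepsilon^4).$$

Evaluate these limits at the test points of $F$ and $\tilde F$, respectively. The last three coordinates are positive for small $\varepsilon$. Each nonzero coordinate of $\varepsilon^2F(t)$ or $\varepsilon^2\tilde F(t)$ is a fixed nonzero multiple of $\varepsilon^2$ or $\varepsilon^3$, so the error $O(\varepsilon^4)$ does not change its sign.

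Fix such an $\varepsilon$, and then take $T$ large. The path $\mathbf Y$ makes all the excursions of $\tilde F$ at their original test points. It makes all those of $F$ at their test points multiplied by $T^2$. The two groups lie in disjoint intervals, which proves (4.2).

**Step 6: Solving the recursion.** Let $\Delta(m):=m^2/2-K(m)$. We show by induction that
$$\Delta(m)\le\tfrac92\,m\log_2m\qquad(m\ge2).$$
For $2\le m\le6$, this follows from $K(m)\ge0$. For $m\ge7$, take $k=\lfloor(m-3)/2\rfloor$ and $\ell=\lceil(m-3)/2\rceil$. Both lie in $[2,m/2]$, and (4.2) gives
$$\Delta(m)\le\Delta(k)+\Delta(\ell)+\tfrac92m-9\le\tfrac92m\log_2\frac m2+\tfrac92m=\tfrac92m\log_2m .$$
For $n\ge4$, Lemma 4.4 now provides a matrix $V\succ0$ for which the number of components of $L(V)$ is at least
$$1+\frac{(n-1)^2}2-\frac92n\log_2n\ \ge\ \frac{n^2}2-5n\log_2n .$$
For $n=3$, the asserted lower bound is negative. ∎

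### 4.4. Minimum variance portfolios and conditioning

Lemma 4.4 uses one asset of very large variance. This is not essential, because (1.1) depends on $V$ only through $D$.

**Corollary 4.6.** *For every $n\ge3$, the lower bound in Theorem 4.1 is achieved by a positive definite correlation matrix with positive entries. Moreover, consider the shrinkage minimum variance portfolio*
$$\mathbf w^{\rm mv}(\rho):=\frac{(V+\rho I)^{-1}\mathbf 1_n}{\mathbf 1_n^\top(V+\rho I)^{-1}\mathbf 1_n}.$$
*The largest number of components of $\{\rho>0:\mathbf w^{\rm mv}(\rho)\ge0\}$, over all $V\succeq0$, lies between $n^2/2-5n\log_2n$ and $1+n\lfloor(n-1)/2\rfloor$.*

*Proof.* Take $V\succ0$ from Theorem 4.1, and put $C:=\mathbf 1_n\mathbf 1_n^\top-\tau D_V$ with $\tau>0$ small. This matrix has unit diagonal and positive entries. Its compression to $H_n$ is $\tau A\succ0$, and the corresponding Schur complement is $n+O(\tau)>0$. Thus $C\succ0$.

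Since $D_C=\tau D_V$, we have $L(C)=\tau L(V)$. For the matrix $C$, the variance vector is $\mathbf 1_n$, so Lemma 2.1(ii) shows that $\mathbf w(\rho)=\mathbf w^{\rm mv}(\rho)$. This proves both lower bounds.

For the upper bound, $\mathbf w^{\rm mv}(\rho)$ is a positive multiple of $\operatorname{adj}(V+\rho I)\mathbf 1_n$. The entries of this vector are monic polynomials of degree $n-1$, so Lemma 4.2 applies with $Z=n-1$. ∎

Ill-conditioning, on the other hand, cannot be avoided.

**Proposition 4.7.** *Let $V\succ0$ have condition number at most $\kappa$, where $\kappa\ge2$. Then $L(V)$ has at most $1+\frac n2\sqrt\kappa\,\ln(3n^{3/2}\kappa)$ components.*

*Proof.* Rescale so that the spectrum of $V$, and hence that of $A$, lies in $[1,\kappa]$. Then $0\le D_{ij}\le\kappa$, and therefore
$$\|\mathbf b\|=\|J(D\bar{\mathbf w}-\tfrac\kappa2\mathbf 1_n)\|\le\tfrac12\kappa\sqrt n .$$
Define
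$$z(\zeta):=-\frac{\kappa+1}2+\frac{\kappa-1}4\Big(\zeta+\frac1\zeta\Big),\qquad r:=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/2}.$$
The map $z$ takes $(0,r^2)$ diffeomorphically onto $(0,\infty)$. Every $\mu\in[1,\kappa]$ can be written as $\frac{\kappa+1}2-\frac{\kappa-1}2\cos\alpha$, and then
$$z(\zeta)+\mu=\frac{\kappa-1}{4\zeta}(\zeta-e^{\mathrm i\alpha})(\zeta-e^{-\mathrm i\alpha}).$$
By (2.2), $G(\zeta):=n\,w_i(z(\zeta))$ therefore extends analytically to the open unit disc, with $G(0)=1$. On $|\zeta|=r$,
$$|z(\zeta)+\mu|\ge\frac{(\kappa-1)(1-r)^2}{4r}=\frac1{2\big(1+\sqrt{\kappa/(\kappa-1)}\big)}\ge\frac15 .$$
Hence $|G|\le1+5n\|\mathbf b\|\le3n^{3/2}\kappa$ on this circle.

If $w_i$ has $Z$ positive zeros, counted with multiplicity, then $G$ has $Z$ zeros in $(0,r^2)$. Jensen's formula gives $Z\ln(1/r)\le\ln(3n^{3/2}\kappa)$. Since $\ln(1/r)=\operatorname{artanh}(\kappa^{-1/2})\ge\kappa^{-1/2}$, Lemma 4.2 completes the proof. ∎

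## 5. Numerical illustration

The explicit lower bound in Theorem 4.1 is informative only for large $n$, and the upper bound gives $N(3)=1$. The following example, which can be checked in integer arithmetic, shows that four assets suffice to disconnect the long-only set.

**Example 5.1.** Let
$$V=\begin{bmatrix}200&137&137&107\\137&200&54&48\\137&54&200&192\\107&48&192&200\end{bmatrix},\qquad D=\begin{bmatrix}0&63&63&93\\63&0&146&152\\63&146&0&8\\93&152&8&0\end{bmatrix}.$$
The leading principal minors of $V$ are positive, so $V\succ0$. Define
$$\mathbf P(\rho):=\begin{bmatrix}\rho^3+219\rho^2-1128\rho+332\\ \rho^3+361\rho^2+22864\rho+46020\\ \rho^3+217\rho^2+7456\rho+5412\\ \rho^3+253\rho^2+15904\rho+41172\end{bmatrix}.$$
Direct multiplication gives
$$(D-\rho I)\mathbf P(\rho)=(-\rho^4+61071\rho^2+3388900\rho+7069212)\,\mathbf 1_4 .$$
By Lemma 2.1(i), $\mathbf w(\rho)=\mathbf P(\rho)/\mathbf 1_4^\top\mathbf P(\rho)$. The denominator and the last three numerators are positive for $\rho\ge0$. The first numerator takes the values $332$, $-576$, and $292$ at $\rho=0$, $1$, and $5$, and it has one negative root. Consequently,
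$$L(V)=(0,r_1]\cup[r_2,\infty),\qquad r_1\approx0.31,\quad r_2\approx4.73 .$$
The same formula at $\rho=0$ gives the unregularized MDRP, whose weights are all positive. In this market, it is the ridge penalty that creates the short position.

## 6. Conclusion

The factor $1+(n-1)\sqrt n$ in the long-only guarantee of [10] can be reduced to $(n-1)/(2n-1)$ and no further. The spectral guarantee extends to slightly below $\lambda_1/2$. No threshold describes the whole long-only set in general, since that set has asymptotically $n^2/2$ components in the worst case. In particular, bisection on the signs of the weights need not find the least penalty that gives a long-only portfolio.

Two questions remain open. We have shown that $n^2/2-N(n)$ is at least of order $n$ and at most of order $n\log n$, but we have not determined its order. Our construction also uses widely separated scales and produces very small short positions. We do not know whether a condition number polynomial in $n$, which Proposition 4.7 permits, suffices for quadratically many intervals.

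## References

[1] M. J. Best and R. R. Grauer, *Positively weighted minimum-variance portfolios and the structure of asset expected returns*, J. Financ. Quant. Anal., 27 (1992), pp. 513–537.

[2] D. G. Booth and E. F. Fama, *Diversification returns and asset contributions*, Financ. Anal. J., 48 (1992), pp. 26–32.

[3] Ph. Clément and L. A. Peletier, *An anti-maximum principle for second-order elliptic operators*, J. Differential Equations, 34 (1979), pp. 218–229.

[4] V. DeMiguel, L. Garlappi, F. J. Nogales, and R. Uppal, *A generalized approach to portfolio optimization: Improving performance by constraining portfolio norms*, Manage. Sci., 55 (2009), pp. 798–812.

[5] C. Ding and H.-D. Qi, *An Optimization Study of Diversification Return Portfolios*, preprint, arXiv:2303.01657, 2023.

[6] B. Gärtner, M. Jaggi, and C. Maria, *An exponential lower bound on the complexity of regularization paths*, J. Comput. Geom., 3 (2012), pp. 168–195.

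[7] O. Ledoit and M. Wolf, *A well-conditioned estimator for large-dimensional covariance matrices*, J. Multivariate Anal., 88 (2004), pp. 365–411.

[8] J.-M. Maeso and L. Martellini, *Maximizing an equity portfolio excess growth rate: A new form of smart beta strategy?*, Quant. Finance, 20 (2020), pp. 1185–1197.

[9] J. Mairal and B. Yu, *Complexity analysis of the lasso regularization path*, in Proceedings of the 29th International Conference on Machine Learning, 2012.

[10] H.-D. Qi, *Geometric characterization of maximum diversification return portfolio via Rao's quadratic entropy*, SIAM J. Financial Math., 14 (2023), pp. 525–556.
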